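# Minimax rates for minimum-distance estimation of simulation models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately the minimizer of Gray's distributional distance, built on dyadic cubes, can be estimated when random numbers cannot be recycled. There are $N$ real observations, and the model is run $S$ times, for $M$ periods, at each of $P$ points of a regular grid in $[0,1]^d$. Empirical frequencies converge at the usual mean-square rate, and the objective has $s\ge2$ bounded derivatives and quadratic growth. Nothing else is assumed on how the model depends on its parameter. For bounded $S$, the minimax rate is $(N\wedge M)^{-(s-1)/2s}+P^{-(s-1)/d}$. For weights $2^{-j}$, a condition on the ordering of the cubes, and $S\le M$, the length $M$ is replaced by

$$MS\exp\left\{\Theta\left(S^{1/3}\wedge\log^{1/4}\left(e+P(MS)^{-d/2s}\right)\right)\right\}.$$

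The exponents $1/3$ and $1/4$ are both sharp. The upper bound is attained by a sieve estimator based on rational approximation. The lower bound rests on a moment-matching theorem for exponentially close $\ell_1$ spheres.

**Keywords:** Simulated minimum-distance; minimax lower bounds; rational approximation.
**JEL classification:** C13; C14; C15

## 1 Introduction

The classical theory of simulation-based estimation (McFadden, 1989; Pakes and Pollard, 1989) keeps the random numbers fixed while the parameter varies. When this is impossible, the simulated objective is rough. Martinoli (2025), building on Seri, Centorrino, and Bernasconi (2019), proposes to evaluate the distance of Gray (1988) on a grid, to smooth it by a sieve regression, and to minimize the fit. An attractive feature of this proposal is that smoothness is required of the population objective only. The resulting rate depends on the sample sizes through $N\wedge M$ and is slower than parametric, a loss that is attributed to the nonparametric step.

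We ask how far this rate can be improved by any estimator that sees the data and all the simulated series. Under quantitative versions of the same ergodicity and smoothness conditions, we obtain three answers.

First, with a bounded number of runs per grid point, the exponent can be improved to $(s-1)/2s$ and no further. The bottleneck $N\wedge M$ is real, however fine the grid.

Second, replications can be worth much more than their total length. Take geometric weights, the ordering of Assumption 6 below, and $S\le M$. On a sufficiently fine grid, $S$ runs of length $M$ are worth one run of length $M\exp\{\Theta(S^{1/3})\}$. In general the gain over the total length $MS$ is capped at $\exp\{\Theta(\log^{1/4}(e+\Pi))\}$, where $\Pi=P(MS)^{-d/2s}$ measures the number of grid points within one bandwidth.

Third, this cap is not caused by serial dependence. It holds for models with i.i.d. output, and for these it is attained even with $S=1$, provided $\log(e+\Pi)\le(MS)^{2/3}$.

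Our work draws on several literatures. The passage from an error $\epsilon$ in a smooth objective to an error $\epsilon^{(s-1)/s}$ in its minimizer is classical (Müller, 1985; Polyak and Tsybakov, 1990). Recent lower bounds for noisy optimization include Du and Hong (2026) and Loginov et al. (2026), the latter allowing adversarial errors. There the error model is given. Here the errors come from the absolute values in the distance, and the question is how much of them can be removed.

For such nonsmooth functionals, the closest results are those of Lepski, Nemirovski, and Spokoiny (1999), Cai and Low (2011) and Jiao, Han, and Weissman (2018). We borrow their unbiased estimation of polynomials and their use of priors with matching moments. Their gains over plug-in estimators are logarithmic. Our problem differs because neighboring grid points have nearly the same value of the functional. This allows rational approximants (Newman, 1964) to be combined by clearing denominators, a device due to Beigel, Reingold, and Spielman (1995). It also forces the priors in a lower bound to live on level sets of the functional.

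Constructing these priors is our main technical step. Sherstov (2013) shows that clearing denominators is optimal for the sign representation of a conjunction of two Boolean functions. Barvinok (2003) and Li (2026) study the approximation of norms by forms, and Li's sharp bounds for $\ell_1$ concern degrees up to the order of the dimension. We need degrees of the order of the cube of the dimension, and a polynomial whose sign is prescribed on two spheres only. We know of no earlier result in this regime.

Section 2 explains the mechanism informally. Section 3 sets out the framework, Section 4 states the results, and Section 5 discusses their limits. All proofs are in Section 6.

## 2 Replications without common random numbers

Suppose that the objective is constant on a group of grid points, so that $f=\sum_j2^{-j}|a_{ij}|$ for every point $i$ in the group. Here $a_{ij}$ is the gap between the simulated and the real probability of event $j$, and it may jump from one point to the next. A run estimates $a_{ij}$ without bias, with an error of order $M^{-1/2}$. Taking absolute values can turn this error into a bias, which averaging the distances does not remove.

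With $S$ runs, any polynomial of degree $S$ in $a_i=(a_{ij})_j$ has an unbiased estimator. If $G/Q$ approximates the weighted norm and $Q>0$, then $\sum_iG(a_i)/\sum_iQ(a_i)$ approximates $f$. To reduce the bias by a factor $e^{-\lambda}$, about $\lambda$ events must be treated. For each of them, Newman's approximant has degree $\lambda^2$ and a denominator as small as $e^{-\lambda^3}$. The product therefore calls for about $\lambda^3$ runs and $e^{O(\lambda^4)}$ points.

It is not obvious that this is the best one can do. With a single event, $f^2$ is itself a polynomial, and two runs remove the bias entirely. With any finite number of events, $f$ still solves a polynomial equation. The lower bound has to exclude every shortcut of this kind.

## 3 Econometric framework

### 3.1 Distributional distance

Let $A_1,A_2,\ldots$ enumerate, without repetitions, the dyadic cubes

$$\prod_{i=1}^{\ell}\left[a_i2^{-l},(a_i+1)2^{-l}\right),\qquad \ell\ge1,\quad l\ge0,\quad a\in\mathbb Z^\ell,$$

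and let $\ell_j$ be the dimension of $A_j$. Given positive weights with $\sum_jw_j=1$, the distance between two stationary processes is (Gray, 1988; Ryabko and Ryabko, 2010)

$$D(\rho,\rho')=\sum_{j}w_j\,|\rho(A_j)-\rho'(A_j)|.$$

For a series $z$ of length $m$, $\nu(z,A_j)$ is the fraction of its $m-\ell_j+1$ windows that fall in $A_j$, and is zero if $m<\ell_j$. We write $\mu^\infty$ for the i.i.d. process with marginal $\mu$.

### 3.2 Data generating process

The data $y$ are $N$ consecutive observations from $\rho^y$. The model is a family $\{\rho_\theta:\theta\in\Theta\}$, with $\Theta=[0,1]^d$. The grid $\theta_1,\ldots,\theta_P$ consists of the centers of $P$ congruent cubes that partition $\Theta$. At each $\theta_i$ we observe $S$ runs of length $M$ from $\rho_{\theta_i}$. All runs are independent of each other and of $y$. The objective is $f(\theta)=D(\rho^y,\rho_\theta)$.

**Assumption 1.** *Each process $\rho$ among $\rho^y$ and the $\rho_\theta$ is stationary, and a series $z$ of any length $m$ drawn from it satisfies $\mathbb E\{\nu(z,A_j)-\rho(A_j)\}^2\le\sigma^2/m$ for all $j$.*

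**Assumption 2.** *The function $f$ is $s$ times continuously differentiable, and its derivatives of order at most $s$ are bounded by $B$. For some $\theta^\star\in\Theta$ and all $\theta\in\Theta$, $f(\theta)-f(\theta^\star)\ge\kappa\|\theta-\theta^\star\|^2$.*

We fix an integer $s\ge2$ and constants $B\ge1$, $\sigma\ge\sigma_0$ and $0<\kappa\le\kappa_0$. Here $\sigma_0$ is absolute and $\kappa_0$ depends on $d$ and on the distance. The restrictions on $B$, $\sigma$ and $\kappa$ serve only to accommodate the examples in the lower bounds.

*Remark 3.* Assumption 1 implies ergodicity. It also gives simulated distances a mean square error of order $1/(N\wedge M)$, as in Remark 20 of Martinoli (2025). We do not assume that these errors have mean zero, since this generally fails by Jensen's inequality. Assumption 2 is a quantitative counterpart of Assumptions 3 and 17 of that paper. Like them, it is mainly relevant to pseudo-true values, because $f$ has a corner at the true value of a regular, correctly specified model.

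Fix $\eta\in(0,1/4]$. The *minimax radius* $\mathcal R$ is the infimum of the numbers $r$ for which some estimator satisfies $\Pr(\|\widehat\theta-\theta^\star\|>r)\le\eta$ whenever Assumptions 1 and 2 hold. We write $\mathcal R_{\rm iid}$ when every $\rho_\theta$ is also required to be i.i.d. Positive constants $c,C$ may depend on $d,s,B,\sigma,\kappa,\eta$ and the distance, but not on $N,M,S,P$.

## 4 Theoretical results

Define

$$\varphi(n)=(N\wedge n)^{-\frac{s-1}{2s}}+P^{-\frac{s-1}{d}}.$$

We begin with a bounded number of runs.

**Theorem 4.** *For any enumeration and any weights, and for $S\le S_0$,*

$$c\,\varphi(M)\le\mathcal R\le C\,\varphi(M),$$

*where the constants may also depend on $S_0$.*

*Remark 5.* Take splines, $d=1$ and a fine grid. Even with an approximation error $K^{-s}$, the bound in Remark 20 of Martinoli (2025) is $K^{3/2}\{(N\wedge M)^{-1/2}+K^{-s}\}$. Its best value is of order $(N\wedge M)^{-(2s-3)/4s}$. For $s=2$, Theorem 4 raises the exponent from $1/8$ to $1/4$. The lower bound in $N$ uses a single, known simulator, so no amount of simulation restores the root-$N$ rate.

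When $S$ grows, the weights matter. We consider geometric ones.

**Assumption 6.** *The distance satisfies the following conditions.*

1. *$w_j=2^{-j}$ and $\ell_j\le j$ for all $j$.*
2. *For some $K_0$ and every integer $a\ge1$, the interval $[a,a+1)$ is among the first $K_0a$ events.*

The second condition holds, for instance, if these intervals occupy the odd positions. It is used only in the lower bounds. Let

$$\Pi=P(MS)^{-d/2s},\qquad\Lambda_0=\{\log(e+\Pi)\}^{1/4},\qquad\Lambda=S^{1/3}\wedge\Lambda_0.$$

The next theorem is our main result.

**Theorem 7.** *Under Assumption 6, for all $N,P$ and $S\le M$,*

$$c\,\varphi\left(MSe^{C\Lambda}\right)\le\mathcal R\le C\,\varphi\left(MSe^{c\Lambda}\right).$$

For i.i.d. output, only the total length $MS$ matters.

**Theorem 8.** *Under Assumption 6, $\mathcal R_{\rm iid}\ge c\,\varphi(MSe^{C\Lambda_0})$. If also $\log(e+\Pi)\le(MS)^{2/3}$, then $\mathcal R_{\rm iid}\le C\,\varphi(MSe^{c\Lambda_0})$.*

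*Remark 9.* Suppose that $\Pi$ grows like a positive power of $M$. In Theorem 7, about $(\log M)^{3/4}$ runs then give a gain of $\exp\{\Theta(\log^{1/4}M)\}$ in effective simulation length. This exceeds every power of $\log M$ and falls short of every power of $M$.

The lower bounds rest on the following result, which may be of independent interest.

**Theorem 10.** *There is an absolute constant $C$ such that, for every integer $\lambda\ge1$, there are a dimension $k\le C\lambda$ and a number $\Delta\in[e^{-C\lambda},1/8]$ with the following property. Let $\Psi$ be continuous on the unit $\ell_1$ ball of $\mathbb R^k$, with $|\Psi(x)-\|x\|_1|\le\Delta$. Then, for any $r,r'\in[\frac12-\Delta,\frac12+\Delta]$, there are finitely supported probability measures on $\{\Psi=r\}$ and on $\{\Psi=r'\}$ whose moments of total degree at most $\lambda^3$ coincide.*

*Remark 11.* The order $\lambda^3$ is optimal. Take two $\ell_1$ spheres in the unit ball whose radii differ by $e^{-C\lambda}$, and let $\bar r$ be their mean radius. Let $\mathsf r$ be Newman's approximant to $|x|$, of sufficiently large degree $O(\lambda^2)$ and with denominator $\mathsf q>0$ (Section 6.3). The polynomial $\prod_j\mathsf q(x_j)\,\{\sum_j\mathsf r(x_j)-\bar r\}$ has degree $O(\lambda^3)$ and opposite signs on the two spheres.

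## 5 Conclusion

Under Assumptions 1 and 2, the loss relative to the parametric rate belongs to the estimation problem and not to the sieve. The dependence on $N\wedge M$ cannot be removed with a bounded number of runs per point. Under Assumption 6, Theorems 7 and 8 determine the order of the logarithm of the gain that further runs or grid points can deliver.

The results have limits. The two constants in the exponent are not matched, and the estimator is designed for the proof rather than for small samples. We treat a fixed regular grid, and for growing $S$ we treat only the weights and orderings of Assumption 6. Finally, the simulators behind the lower bound in $M$ vary roughly with $\theta$. If the event probabilities are known to be smooth in $\theta$, the class is smaller and that bound need not apply.

## 6 Proofs

We use two classical facts about a polynomial $q$ of degree at most $n$ (DeVore and Lorentz, 1993). Markov's inequality states that $\|q'\|_I\le2n^2\|q\|_I/|I|$ for the supremum norm on an interval $I$. In particular, $\|q\|_I\le2\max_Y|q|$ if $Y\subset I$ and every point of $I$ is within $|I|/(4n^2)$ of $Y$. Chebyshev's growth bound states that $|q(1)|\le(4/\epsilon)^n\|q\|_{[0,\epsilon]}$ for $0<\epsilon\le1$.

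### 6.1 Proof of moment matching

Let $m$ be a sufficiently large integer, $\lambda=m^2$ and $n=\lambda^3=m^6$. Consider $30\lambda$ coordinates, divided into six groups of size $5\lambda$. Group $g$ has scale $a_g=e^{10g\lambda}$.

For each coordinate $j$, choose a set $Y_j\subset[1,e^{4\lambda}]$ having one point with logarithm in each interval $[in^{-3},(i+1)n^{-3})$, for $0\le i<4\lambda n^3$. We require the following separation property.

> **(S)** Every nonempty signed sum of at most $14$ points, taken from distinct sets $Y_j$, has absolute value at least $e^{-m}$ times its largest term.

Such sets exist. Draw the logarithms independently and uniformly in their intervals. For a given sum and a given term $x$, condition on the other terms. The sum is smaller than $e^{-m}x$ in absolute value only if $\log x$ lies in an interval of length at most $3e^{-m}$. This has probability at most $3n^3e^{-m}$, and the number of sums is polynomial in $m$.

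For $0\le l<\lambda^2$, let $z_{jl}\le e^\lambda$ be the point of $Y_j$ with logarithm in $[l/\lambda,l/\lambda+n^{-3})$. With $g$ the group of $j$, set

$$W_j(x)=\prod_l\left(|x|/a_g+z_{jl}\right),\qquad W(x)=\prod_jW_j(x_j),\qquad X=\prod_j(\pm a_gY_j).$$

**Lemma 12.** *For a polynomial $p(x,u)$ of total degree at most $n$, let*

$$H_0=\max_{x\in X}\frac{|p(x,\|x\|_1)|}{W(x)},\qquad H_1=\max_{x\in X,\,|t|\le1}\frac{|p(x,\|x\|_1+t)|}{W(x)}.$$

*Then $H_1\le e^{81\lambda}H_0$.*

*Proof.* We show that $p$ is controlled at many points below the graph of the norm, and then interpolate.

*Step 1: changing one sign.* Fix $j$, rescale so that $a_g=1$, and write $z_l=z_{jl}$. We claim that if $\deg q\le n$ and $|q|\le W_j$ on $Y_j$, then

$$|q(-x)|\le e^{11\lambda}W_j(x),\qquad0\le x\le e^{3\lambda}.\tag{6.1}$$

Let $E(z)=\prod_l(z-z_l)$ and write

$$\frac{q(z)}{E(z)}=q_0(z)+\sum_l\frac{c_l}{z-z_l},\qquad c_l=\frac{q(z_l)}{E'(z_l)},$$

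where $q_0$ is a polynomial. We have $|\log(z_l/z_{l'})|\ge|l-l'|/(2\lambda)$ and $\int_0^\infty\log\coth t\,dt=\pi^2/8$. Hence

$$|c_l|\le2z_l\prod_{l'\ne l}\frac{z_l+z_{l'}}{|z_l-z_{l'}|}\le2z_l\prod_{i\ge1}\coth^2\frac{i}{4\lambda}\le2z_le^{\pi^2\lambda}.$$

The sum of fractions is thus at most $2\lambda^2e^{\pi^2\lambda}$ in absolute value when $z\le0$ or $z\ge2e^\lambda$.

On $Y_j\cap[e^{2\lambda},e^{4\lambda}]$ we have $|q/E|\le W_j/|E|\le2$, and so $|q_0|\le e^{10\lambda}$. Every point of $[-e^{3\lambda},e^{4\lambda}]$ is within $3n^{-3}e^{4\lambda}$ of this set. By Markov's inequality, $|q_0|\le2e^{10\lambda}$ on the whole interval. Since $|E(-x)|=W_j(x)$, (6.1) follows.

*Step 2: locating the maximum.* Assume that $H_1>0$, and let it be attained at $(x^*,t^*)$. After reflecting coordinates in $p$, we may assume that all $x_j^*$ are positive. Call $j$ *low* if $x_j^*\le a_ge^{3\lambda}$. We claim that each group has more than $3\lambda$ low coordinates.

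Otherwise, some group contains a set $J$ of $2\lambda$ coordinates that are not low. Rescale this group so that $a_g=1$, freeze the coordinates outside $J$ at $x^*$, and put

$$q(x_J)=\frac{p\left(x,\sum_jx_j+t^*\right)}{H_1\prod_{j\notin J}W_j(x_j^*)}.$$

Then $|q|\le\prod_{j\in J}W_j$ on $\prod_{j\in J}Y_j$, with equality at $x_J^*$. In particular, $|q(x_J^*)|\ge e^{6\lambda^4}$.

On $[0,e^\lambda]$ we have $W_j\le(2e^\lambda)^{\lambda^2}$, and every point is within $3n^{-3}e^\lambda$ of $Y_j\cap[1,e^\lambda]$. Markov's inequality, applied to each coordinate in turn, gives $|q|\le2^{2\lambda}(2e^\lambda)^{2\lambda^3}$ on $[0,e^\lambda]^J$. This cube contains $tx_J^*$ for $0\le t\le e^{-3\lambda}$. Since the *total* degree of $q$ is at most $\lambda^3$, Chebyshev's bound along this ray gives

$$|q(x_J^*)|\le(4e^{3\lambda})^{\lambda^3}\,2^{2\lambda}(2e^\lambda)^{2\lambda^3}=e^{5\lambda^4+O(\lambda^3)},$$

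a contradiction.

*Step 3: interpolation nodes.* Put $F(t)=p(x^*,\|x^*\|_1-t)$. Let $J$ be a set of seven low coordinates, and let $x^J$ denote $x$ with the signs in $J$ reversed. The polynomial $x\mapsto p(x^J,\sum_jx_j)$ is bounded by $H_0W(x)$ at the positive points of $X$. Apply (6.1) to each coordinate of $J$ in turn, and evaluate at $(x^*)^J$. This gives

$$|F(t_J)|\le e^{77\lambda}H_0W(x^*),\qquad t_J=2\sum_{j\in J}x_j^*.\tag{6.2}$$

The same bound holds for $F(0)$.

Divide the logarithmic range of the low coordinates of group $g$ into $3m$ intervals of length $m$. By Step 2, some $m$ of these coordinates have values in a common interval $[b,be^m]$. Their seven-element subsets give $\binom m7\ge m^6$ numbers $t_J\le14be^m$. By (S), these numbers are at least $2be^{-m}$ apart. They all lie in $[a_g,a_ge^{4\lambda}]$.

Keep $m^g$ of them from group $g$, for $g=1,\ldots,6$, and add the node $0$. The total number of nodes is between $n+1$ and $2n$.

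*Step 4: interpolation.* Let $|t|\le1$. The Lagrange polynomial of a node $t_i$ is the product of the factors $(t-t_l)/(t_i-t_l)$, $l\neq i$. For $t_i$ in group $g$, their absolute values are bounded as follows.

- The node $0$ contributes at most $1$.
- Each node of a higher group contributes at most $1+4e^{-6\lambda}$, and together they contribute at most $2$.
- Each node of group $g$ contributes at most $e^{3m}$, and together they contribute at most $e^{3m^{g+1}}$.
- Each node of a lower group contributes at most $4e^{-6\lambda}\le e^{-5\lambda}$. If $g\ge2$, group $g-1$ alone contributes at most $e^{-5m^{g+1}}$.

The product is therefore at most $2$ if $g\ge2$, and at most $2e^{3\lambda}$ if $g=1$. For the node $0$ it is at most $2$. By (6.2),

$$H_1W(x^*)=|F(-t^*)|\le4ne^{80\lambda}H_0W(x^*).$$

Q.E.D.

*Proof of Theorem 10.* Increasing $\lambda$ by at most a constant factor, we may take $\lambda=m^2$ with $m$ large. Let

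$$k=30\lambda+1,\qquad\varsigma=\frac{1}{4\max_X\|x\|_1}\ge e^{-65\lambda},\qquad\Delta=\frac{\varsigma e^{-81\lambda}}{4n^2}.$$

For $x\in X$ and $u=\|x\|_1+t$ with $|t|\le1$, the point $(\varsigma x,\frac12-\varsigma u)$ has $\ell_1$ norm $\frac12-\varsigma t$. By continuity, there are $t_x,t'_x\in[-2\Delta/\varsigma,2\Delta/\varsigma]$ at which $\Psi$ equals $r$ and $r'$, respectively. As $x$ varies, this defines two finite sets.

Suppose that the convex hulls of their moment vectors of degree at most $n$ are disjoint. Then some polynomial of degree at most $n$ is positive on one set and negative on the other. Write it as $p(x,u)$. For every $x\in X$, the function $t\mapsto p(x,\|x\|_1+t)$ vanishes between $t_x$ and $t'_x$. Markov's inequality and Lemma 12 give

$$H_0\le\frac{2\Delta n^2}{\varsigma}H_1\le\frac12H_0.$$

Hence $H_0=H_1=0$, which contradicts the strict signs. The hulls therefore intersect, and a common point provides the two measures. Q.E.D.

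### 6.2 Proof of the lower bounds

Fix a smooth function $\psi$, supported in the open unit ball, with $\psi(u)=u_1$ for $\|u\|\le1/2$. Choose $c_1\in(0,1]$ so that all derivatives of $c_1\psi$ of order at most $s$ are bounded by $1/d$. For $\theta_0\in[1/4,3/4]^d$ and $0<h\le1$, put

$$f_0(\theta)=2\kappa\|\theta-\theta_0\|^2,\qquad b_h(\theta)=c_1\kappa h^s\psi\left(\frac{\theta-\theta_0}{h}\right).$$

We take $\kappa_0\le1/8$, so that $|b_h|\le h^s$.

**Lemma 13.** *Consider two priors on pairs of a data process and a model satisfying Assumption 1. Suppose that the objective equals $f_0+b_h$ under the first and $f_0-b_h$ under the second, up to additive constants. If the two laws of the observations are within $1/4$ in total variation, then $\mathcal R\ge ch^{s-1}$. If the models are i.i.d., the same holds for $\mathcal R_{\rm iid}$.*

*Proof.* Both objectives take values in $[0,1]$, have derivatives bounded by $1$, and have Hessians bounded below by $3\kappa I$. Their minimizers are $\theta_0\mp c_1h^{s-1}e_1/4$, so Assumption 2 holds. An estimator whose error is below half the distance between these points identifies the prior. Every test errs with probability at least $3/8>\eta$ under one of the two priors. Q.E.D.

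The next lemma lets us prescribe the value of the objective. Let $U_a$ be uniform on $\{-a,-a-1\}$. For a measure $\alpha$ on the positive integers, with mass $|\alpha|\le1/2$, define

$$\mu_t=\alpha+(1-|\alpha|)\{(1-t)U_3+tU_{a_0}\},\qquad0\le t\le1.$$

**Lemma 14.** *There are $a_0\ge5$ and $c_0>0$, depending only on the distance, with the following property. For every such $\alpha$ and every law $\gamma$ on $\{-1,-2\}\cup\{\frac32,\frac52,\ldots\}$, the function $g(t)=D(\gamma^\infty,\mu_t^\infty)$ is continuous and $g(0)-g(1)\ge c_0$.*

*Proof.* Continuity follows by dominated convergence. Only cubes with a side containing an atom of $U_3$ or $U_{a_0}$ give terms that depend on $t$, and these cubes are null under $\gamma^\infty$. At $t=0$ they contribute at least a quarter of the weight of $[-3,-2)$. At $t=1$ they contribute at most the total weight of the cubes with a side containing an atom of $U_{a_0}$. This weight tends to zero as $a_0\to\infty$. Q.E.D.

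We further require $\kappa_0\le c_0/(4d+4)$. The values of $f_0\pm b_h$ then lie in an interval of length $c_0/2$.

**Lemma 15.** *Let $\mu$ and finitely many laws $\mu_\xi$ give mass at most $1/2$ to every dyadic interval $I$, with $|\mu_\xi(I)-\mu(I)|\le\delta$. Divide time into blocks of length $L$, with a uniformly distributed phase. Draw i.i.d. labels $\xi$ for the blocks and, given the labels, draw independent observations from $\mu_\xi$. If $\delta^2L\le1$, this process $\rho$ satisfies Assumption 1 with an absolute constant $\sigma_0$.*

*Proof.* The random phase makes the process stationary. Let $A$ have dimension $\ell$. If $m<2\ell$, the mean square error is at most $\rho(A)\le2^{-\ell}\le C/m$.

Otherwise there are $m'\ge m/2$ windows. Given the phase and the labels, the variance of the frequency is at most $2\ell2^{-\ell}/m'$. Let $Y_i$ be the conditional probability that window $i$ falls in $A$. Then $|Y_i-\rho(A)|\le e_\ell:=\ell2^{2-\ell}\delta$.

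Given the phase, $Y_i$ and $Y_{i'}$ are independent when $|i-i'|\ge L+\ell$. Moreover, the conditional means of $Y_i-\rho(A)$ sum to zero over any $L$ consecutive indices. The average of the $Y_i-\rho(A)$ thus has mean square at most $3e_\ell^2(L+\ell)/m'\le C/m$. Q.E.D.

The case $\delta=0$ covers the i.i.d. processes used below. Let $v_a$ denote the weight of $[a,a+1)$.

*Proof of the lower bounds in Theorems 4, 7 and 8.* It suffices to prove each of the three terms separately.

*The term in $P$.* Take $\gamma=U_1$, $\alpha=0$ and $h=P^{-1/d}/4$. Choose $\theta_0$ at distance at least $h$ from the grid. By Lemma 14, we can choose $t_\pm(\theta)$ with $g(t_\pm)=\text{const}+f_0\pm b_h$, and with $t_+=t_-$ wherever $b_h=0$. The two models $\mu_{t_\pm(\theta)}^\infty$ agree on the grid. Lemma 13 gives the bound $cP^{-(s-1)/d}$.

*The term in $N$.* Let $\epsilon=c/\sqrt N\le c_0/4$ and $q_\pm=1/4\pm\epsilon$. Let $\gamma_\pm$ put mass $q_\pm$ at $3/2$ and spread the rest according to $U_1$. For small $c$, the two laws of $y$ are within $1/4$ in total variation.

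Let $\alpha$ put mass $p\in[q_-,q_+]$ at $1$, and write $D_\pm(t,p)=D(\gamma_\pm^\infty,\mu_t^\infty)$. The only cubes charged by both the data and the model are the cubes $[1,2)^\ell$. If $w^{(\ell)}$ is the weight of $[1,2)^\ell$, it follows that

$$D_+-D_-=\text{const}-2\sum_{\ell\ge1}w^{(\ell)}p^\ell.$$

This does not depend on $t$, and its slope in $p$ is at most $-2v_1$. With $h^s=v_1\epsilon$, we can therefore choose $p(\theta)$ so that $D_+-D_-=\text{const}+2b_h$.

The average $(D_++D_-)/2$ is $1$-Lipschitz in $p$, because $\ell2^{1-\ell}\le1$. By Lemma 14, its ranges over $t$ contain a common interval of length $c_0/2$. Choose $t(\theta)$ so that this average equals $\text{const}+f_0$. The single model defined by $(t(\theta),p(\theta))$ has objectives $\text{const}_\pm+f_0\pm b_h$. Lemma 13 gives the bound $cN^{-(s-1)/2s}$.

*The term in $M$.* For Theorems 4 and 7, set

$$\lambda=\lceil2\Lambda\rceil,\qquad L=M,\qquad J=2S.$$

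In Theorem 4 we may assume that $M\ge S$, since longer runs contain shorter ones. For Theorem 8, set $\lambda=\lceil\Lambda_0\rceil$, $L=1$ and $J=MS$. In both cases, the runs at one grid point meet at most $J$ blocks of length $L$.

Take $k$ and $\Delta$ from Theorem 10, and let $v=\min_{a\le3k}v_a$. Define

$$\omega=c_2e^{-\lambda}J^{-1/2},\qquad\delta=c_3v\Delta e^{-\lambda}L^{-1/2}.$$

The constant $c_2$ is small, and $c_3$ is small relative to $c_2$. In particular, $3k\delta\le1/4$.

Let $\alpha$ put mass $\delta$ at each of $1,\ldots,3k$. Let $\gamma$ put mass $\delta$ at each of $\frac32,\ldots,3k+\frac12$, and spread the rest according to $U_1$. The data process is $\gamma^\infty$.

For a cube $A=I_1\times\cdots\times I_\ell$ and a signed measure $\chi$, write

$$\dot\mu_t(A;\chi)=\sum_{i}\chi(I_i)\prod_{i'\ne i}\mu_t(I_{i'}),\qquad\Gamma_t(\chi)=\sum_{j:\,\gamma^\infty(A_j)=0}w_j\,\dot\mu_t(A_j;\chi).$$

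For each $t$ and each $i\le k$, choose a signed measure $\chi_i$ on $\{3i-2,3i-1,3i\}$ that has total mass zero and satisfies

$$\Gamma_t(\chi_i)=0,\qquad\sum_av_a|\chi_i(\{a\})|=v.$$

This is possible because two linear constraints are imposed in three dimensions. Since $|\chi_i(\{a\})|\le1$, the measures

$$\mu_\xi=\mu_t+\delta\sum_i\xi_i\chi_i,\qquad\xi\in\{-1,1\}^k,$$

are probability laws. For $\|x\|_1\le1$, let $\rho_{t,x}$ be the process of Lemma 15 in which the labels have law $2^{-k}(1+\langle x,\xi\rangle)$. Under this law, $\mathbb E\xi=x$. When $L=1$, the process is i.i.d. with marginal $\mu_t+\delta\sum_ix_i\chi_i$.

We claim that, with an absolute constant in the remainder,

$$D(\gamma^\infty,\rho_{t,x})=g(t)+\delta v\|x\|_1+O(\delta^2),\tag{6.3}$$

and that the remainder is $O(\delta^2\|x\|_1)$ when $L=1$. Indeed, expanding the product of conditional probabilities gives

$$\rho_{t,x}(A)=\mu_t^\infty(A)+\delta\,\dot\mu_t\Big(A;\sum_ix_i\chi_i\Big)+O(\ell^22^{-\ell}\delta^2).$$

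There are three kinds of cubes.

- The intervals $[a,a+1)$ with $1\le a\le3k$ contribute exactly $\delta v\|x\|_1$.
- A product of two or more of these intervals has probability at most $4\delta^2$ under each process. When $L=1$, its probability differs from $\gamma^\infty(A)$ by $O(\delta^2\|x\|_1)$.
- Every other cube is null under the data or under all the $\rho_{t,x}$. The linear terms of these cubes sum to $\delta\sum_ix_i\Gamma_t(\chi_i)=0$.

When $L=1$, the remainder in the product expansion also carries a factor $\|x\|_1^2$. This proves the claim.

Consequently, the continuous function

$$\Psi_t(x)=\frac{D(\gamma^\infty,\rho_{t,\omega x})-g(t)}{\delta v\omega}$$

satisfies $|\Psi_t(x)-\|x\|_1|\le\Delta$ on the unit ball. For $L=M$, the error is at most $C\delta/(v\omega)=C(c_3/c_2)\Delta\sqrt{2S/M}$. For $L=1$, it is at most $C\delta/v$.

Set $h^s=\delta v\omega\Delta\le(MS)^{-1/2}$, and choose $t(\theta)$ with $g(t(\theta))=\text{const}+f_0(\theta)$. Apply Theorem 10 to $\Psi_{t(\theta)}$ and the levels $\frac12\pm\Delta b_h(\theta)/h^s$. This gives measures $\pi_\theta^\pm$, which we take equal when $b_h(\theta)=0$.

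Under the prior $\pm$, draw $x(\theta_i)\sim\pi_{\theta_i}^\pm$ independently at the grid points. At any other $\theta$, fix a point $x(\theta)$ in the support of $\pi_\theta^\pm$. Put $\rho_\theta=\rho_{t(\theta),\omega x(\theta)}$. Every model obtained in this way has objective exactly $\text{const}+f_0\pm b_h$.

It remains to compare the two laws of the observations. The runs at a grid point can be generated from $J$ labels by a rule that is the same under both priors. Under the uniform law on these labels, the squared $L^2$ distance between their two densities is

$$\iint\left(1+\omega^2\langle x,x'\rangle\right)^J\,d(\pi^+-\pi^-)(x)\,d(\pi^+-\pi^-)(x')\le4\sum_{i>\lambda^3}\binom Ji\omega^{2i},$$

because the terms of degree at most $\lambda^3$ cancel. The total variation distance at this point is therefore zero if $J\le\lambda^3$. In every case it is at most $(J\omega^2)^{(\lambda^3+1)/2}\le c_2e^{-\lambda^4}$.

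By the choice of $\lambda$, either $J\le\lambda^3$ or $e^{\lambda^4}\ge e+\Pi$. At most $C(1+Ph^d)\le C(1+\Pi)$ grid points have $b_h\ne0$. The overall distance is thus at most $Cc_2\le1/4$, and Lemma 13 applies with

$$h^s\ge c\,v^2\Delta^2e^{-2\lambda}(MS)^{-1/2}.$$

In Theorem 4, $\lambda$ is bounded, so that $h^s\ge cM^{-1/2}$ for any weights. Under Assumption 6, $v\ge2^{-3K_0k}$, so that $h^s\ge ce^{-C\lambda}(MS)^{-1/2}$. Q.E.D.

### 6.3 Proof of the upper bounds

We first describe the sieve. Partition $\Theta$ into cubic cells $\mathsf C$ of side $h$. Let $\mathcal P$ be the space of polynomials of degree less than $s$, and let $f_{\mathsf C}\in\mathcal P$ be the Taylor polynomial of $f$ at the center of $\mathsf C$. Divide each cell into congruent cubic subcells $\mathsf c$. Their number, which depends only on $s$ and $d$, is chosen so that each $g\in\mathcal P$ oscillates by at most $\|g\|_{\mathsf C}/4$ on a subcell.

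Let $\{\phi_{\mathsf C}\}$ be a smooth partition of unity, with $\phi_{\mathsf C}$ supported within distance $h$ of $\mathsf C$ and $\|\nabla\phi_{\mathsf C}\|\le C/h$. Given residual functions $R_{\mathsf c}:\mathcal P\to\mathbb R$, define

$$g_{\mathsf C}\in\arg\min_{g\in\mathcal P}\max_{\mathsf c\subset\mathsf C}|R_{\mathsf c}(g)|,\qquad\widehat f=\sum_{\mathsf C}\phi_{\mathsf C}\,g_{\mathsf C}.$$

**Lemma 16.** *Let $\widehat\theta$ minimize $\widehat f$ over a compact convex subset of $\Theta$ containing $\theta^\star$. Suppose that, in the cells within distance $h$ of the segment $[\theta^\star,\widehat\theta]$, we have $|R_{\mathsf c}(f_{\mathsf C})|\le\epsilon$ and*

$$|R_{\mathsf c}(g)-R_{\mathsf c}(g')|\ge\inf_{\mathsf c}|g-g'|-\tfrac14\|g-g'\|_{\mathsf C}\quad\text{for all }g,g'\in\mathcal P.\tag{6.4}$$

*Then $\|\widehat\theta-\theta^\star\|\le C(h^{s-1}+\epsilon/h)$.*

*Proof.* Applying (6.4) to a subcell where $|g-g'|$ is largest gives $\max_{\mathsf c}|R_{\mathsf c}(g)-R_{\mathsf c}(g')|\ge\|g-g'\|_{\mathsf C}/2$. Hence $\|g_{\mathsf C}-f_{\mathsf C}\|_{\mathsf C}\le4\epsilon$. By Taylor's theorem and the equivalence of norms on $\mathcal P$, we have $\|\nabla(\widehat f-f)\|\le C(h^{s-1}+\epsilon/h)$ on the segment. The result follows from

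$$\kappa\|\widehat\theta-\theta^\star\|^2\le(\widehat f-f)(\theta^\star)-(\widehat f-f)(\widehat\theta).$$

Q.E.D.

For a given $\epsilon\ge P^{-s/d}$, we choose $h\asymp\epsilon^{1/s}$, with $1/h$ an integer, so that every subcell contains at least $(2d+2)\vee cPh^d$ grid points. If this would require $h>1$, the bounds to be proved are trivial.

We also use the usual median-of-means bound. If $n$ independent variables have second moments at most $\tau^2$, then

$$\Pr(\text{at least half of them exceed }x\text{ in absolute value})\le(2\tau/x)^n.\tag{6.5}$$

From now on we condition on $y$. For a run $z$ at $\theta_i$, define

$$a_{ij}=\mathbb E\,\nu(z,A_j)-\nu(y,A_j),\qquad F_i=\sum_jw_j|a_{ij}|.$$

Frequencies are unbiased when $\ell_j\le M$. By Assumption 1, outside a set of data of probability at most $\eta/4$,

$$\max_i|F_i-f(\theta_i)|\le CN^{-1/2}+\sigma M^{-1/2}\sum_{j:\,\ell_j>M}w_j.\tag{6.6}$$

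*Proof of the upper bound in Theorem 4.* Let $\epsilon_0=N^{-1/2}+P^{-s/d}+(MS)^{-1/2}$ and $h\asymp\epsilon_0^{1/s}$. The right side of (6.6) is at most $C\epsilon_0$ when $S\le S_0$. The same holds under Assumption 6 with $S\le M$, because the last sum is then at most $2^{-M}$.

Let $\widetilde F_i$ be the distance computed from the frequencies averaged over the $S$ runs at $\theta_i$. The variables $\widetilde F_i-F_i$ are independent, with second moments at most $\sigma^2/(MS)$. Take for $R_{\mathsf c}(g)$ the lower median of $\{\widetilde F_i-g(\theta_i):\theta_i\in\mathsf c\}$. Monotonicity of the median gives (6.4).

Apply (6.5) with $x=C(MS)^{-1/2}\{1+\operatorname{dist}(\mathsf c,\theta^\star)/h\}^{1/2}$. The sum of $\{1+\operatorname{dist}(\mathsf c,\theta^\star)/h\}^{-d-1}$ over all subcells is bounded. Hence, with probability at least $1-\eta/4$, all subcells satisfy

$$|R_{\mathsf c}(f_{\mathsf C})|\le Ch^s\{1+\operatorname{dist}(\mathsf c,\theta^\star)/h\}^{1/2}.$$

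Let $\widetilde\theta$ minimize $\widehat f$ over $\Theta$, and let $u=\|\widetilde\theta-\theta^\star\|$. Lemma 16 gives $u\le Ch^{s-1}(1+u/h)^{1/2}$. Since $s\ge2$, this implies

$$\|\widetilde\theta-\theta^\star\|\le C\epsilon_0^{(s-1)/s}.\tag{6.7}$$

Q.E.D.

To improve on (6.7), we use the theorem of Newman (1964). For an integer $\lambda\ge3$, let

$$\mathsf p(x)=\prod_{l=0}^{\lambda^2-1}(x+e^{-l/\lambda}),\qquad\mathsf r(x)=x\,\frac{\mathsf p(x)-\mathsf p(-x)}{\mathsf p(x)+\mathsf p(-x)}.$$

The theorem states that $|\mathsf r(x)-|x||\le3e^{-\lambda}$ on $[-1,1]$. The normalized denominator $\mathsf q(x)=\{\mathsf p(x)+\mathsf p(-x)\}/\mathsf p(1)$ is even and has nonnegative coefficients. Evaluating it at $0$ and $1$ shows that $e^{-\lambda^3}\le\mathsf q\le1$ on $[-1,1]$.

**Lemma 17.** *Let $w_j=2^{-j}$, let $\lambda$ be a sufficiently large integer with $S\ge64\lambda^3$, and put $\epsilon_1=(MS)^{-1/2}e^{-\lambda/4}$. There are statistics $U_i,V_i$, depending only on $y$ and on the runs at $\theta_i$, such that, conditionally on $y$,*

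$$\mathbb EV_i\ge\tfrac12e^{-\lambda^4},\qquad|\mathbb E(U_i-F_iV_i)|\le\epsilon_1\mathbb EV_i,\qquad\mathbb EV_i^2+\epsilon_1^{-2}\,\mathbb E(U_i-F_iV_i)^2\le C^{\lambda^3}.$$

*Proof.* Drop the index $i$, and put $n=\lambda^3$ and $T=2^{\lambda/2}$. Form $41n+1$ disjoint batches of $\lfloor S/(41n+1)\rfloor$ runs. Each batch gives unbiased estimates of all the $a_j$, with variances at most $\tau^2=84n\sigma^2/(MS)$.

Let $\widetilde a_j$ be the median of the estimates from the first $40n$ batches, and define

$$u_j=\frac{a_j-\widetilde a_j}{T\tau},\qquad Z=\max\Big\{|u_1|,\ldots,|u_\lambda|,\ 2^\lambda\sum_{j>\lambda}w_j|u_j|\Big\}.$$

Integrating (6.5) gives $\mathbb E|u_j|^{20n}\le2(2/T)^{20n}$. By Minkowski's inequality,

$$\mathbb EZ^{20n}\le2(\lambda+1)(2/T)^{20n}\le e^{-6\lambda^4}.\tag{6.8}$$

Write $F=\sum_jw_j|\widetilde a_j|+T\tau\Phi$, so that $|\Phi|\le Z$. Let $b_j$ be $\widetilde a_j/(T\tau)$ truncated to $[-1,1]$. If $|u_j|\le1$, then $|a_j|-|\widetilde a_j|=T\tau(|b_j+u_j|-|b_j|)$. Define the following polynomials in $u_1,\ldots,u_\lambda$:

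$$Q=\prod_{j\le\lambda}\mathsf q\Big(\frac{b_j+u_j}2\Big),\qquad G=Q\sum_{j\le\lambda}w_j\Big\{2\,\mathsf r\Big(\frac{b_j+u_j}2\Big)-|b_j|\Big\}.$$

Their degrees are at most $n+1$. A univariate polynomial of degree $l$ bounded by $1$ on $[-1,1]$ has absolute coefficient sum at most $3^{l+1}$, by its Chebyshev expansion. Applying this to each factor shows that the absolute coefficient sums of $Q$ and $G$ are at most $C^n$.

On $\{Z\le1\}$ we have

$$Q\ge e^{-\lambda^4},\qquad|G-\Phi Q|\le(6e^{-\lambda}+2^{-\lambda})Q\le7\cdot2^{-\lambda}Q.$$

On $\{Z>1\}$, both $|Q|$ and $|G-\Phi Q|$ are at most $C^nZ^{n+2}$. By (6.8), this event contributes at most $e^{-5\lambda^4}$ to their expectations. Therefore

$$\mathbb EQ\ge\tfrac12e^{-\lambda^4},\qquad|\mathbb E(G-\Phi Q)|\le8\cdot2^{-\lambda}\,\mathbb EQ.$$

Given the medians, each of the remaining $n+1$ batches yields unbiased estimates of the $u_j$ with variances at most $1$. In each monomial of $Q$ and $G$, replace the successive factors by estimates from distinct batches. This gives conditionally unbiased estimators $\widehat Q$ and $\widehat G$, with conditional $L^2$ norms at most $C^n(1+Z)^{n+1}$. Set

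$$V=\widehat Q,\qquad U=\widehat Q\sum_jw_j|\widetilde a_j|+T\tau\,\widehat G.$$

Then $U-FV=T\tau(\widehat G-\Phi\widehat Q)$. The first two claims follow because $8\cdot2^{-\lambda}T\tau\le\epsilon_1$ for large $\lambda$. The third follows from (6.8) and $T\tau/\epsilon_1\le C^\lambda$. Q.E.D.

*Proof of the upper bound in Theorem 7.* Let $\lambda=\lfloor\Lambda/4\rfloor$. If $\lambda$ is below a sufficiently large constant, (6.7) proves the result. Otherwise Lemma 17 applies. Put

$$\epsilon=N^{-1/2}+P^{-s/d}+\epsilon_1,\qquad h\asymp\epsilon^{1/s}.$$

Since $\lambda\le S\le M$, the right side of (6.6) is at most $C\epsilon$. Since $e+\Pi\ge e^{256\lambda^4}$, every subcell contains at least $c\Pi e^{-\lambda d/4s}\ge e^{4\lambda^4}$ grid points. Define

$$R_{\mathsf c}(g)=\frac{\sum_{\theta_i\in\mathsf c}\{U_i-V_i\,g(\theta_i)\}}{\sum_{\theta_i\in\mathsf c}V_i},$$

with value zero if the denominator vanishes. Let $\widehat\theta$ minimize the resulting $\widehat f$ over the points of $\Theta$ within distance $e^\lambda h$ of the preliminary estimator $\widetilde\theta$.

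On the event (6.7), $\|\widetilde\theta-\theta^\star\|\le Ce^{\lambda/4}h\le e^\lambda h$. The search region then contains $\theta^\star$. Only the cells within distance $3e^\lambda h$ of $\theta^\star$ matter in Lemma 16. They form a nonrandom collection with at most $Ce^{d\lambda}$ subcells.

In each of these subcells, consider the averages over $i$ of

$$V_i\,q(\theta_i)\qquad\text{and}\qquad\{U_i-V_if_{\mathsf C}(\theta_i)\}/\epsilon,$$

where $q$ runs over a fixed basis of $\mathcal P$ that contains $1$, rescaled to $\mathsf C$. The summands are independent given $y$, with second moments at most $C^{\lambda^3}$. By Chebyshev's inequality, all these averages are within $e^{-3\lambda^4/2}$ of their means, except with probability at most $C^{\lambda^3}e^{-\lambda^4}\le\eta/4$.

These deviations are negligible relative to $\mathbb EV_i\ge e^{-\lambda^4}/2$. Thus $R_{\mathsf c}(g)-R_{\mathsf c}(g')$ is within $\|g-g'\|_{\mathsf C}/4$ of a convex combination of values of $g'-g$ on $\mathsf c$, which gives (6.4). Lemma 17 and (6.6) give $|\mathbb E\{U_i-V_if_{\mathsf C}(\theta_i)\}|\le C\epsilon\,\mathbb EV_i$, and so $|R_{\mathsf c}(f_{\mathsf C})|\le C\epsilon$.

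By Lemma 16, with probability at least $1-\eta$,

$$\|\widehat\theta-\theta^\star\|\le C\epsilon^{(s-1)/s}\le C\,\varphi\left(MSe^{\Lambda/16}\right).$$

Q.E.D.

*Proof of the upper bound in Theorem 8.* Rearrange the $MS$ independent observations at each grid point into $S'$ runs of length $M'$, with $S'=M'=\lfloor\sqrt{MS}\rfloor$. Then $MS/4\le M'S'\le MS$. Since $\Lambda_0\le(MS)^{1/6}$, the value of $\Lambda$ for the new design is at least $\Lambda_0/2$. The result follows from Theorem 7. Q.E.D.

## References

Barvinok, A. (2003). "Approximating a norm by a polynomial". In: *Geometric Aspects of Functional Analysis*. Springer. arXiv:math/0105069.

Beigel, R., N. Reingold, and D. Spielman (1995). "PP is closed under intersection". In: *Journal of Computer and System Sciences* 50.2, pp. 191–202.

Cai, T. T. and M. G. Low (2011). "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional". In: *The Annals of Statistics* 39.2, pp. 1012–1041.

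DeVore, R. A. and G. G. Lorentz (1993). *Constructive Approximation*. Springer.

Du, J. and L. J. Hong (2026). "Understanding the variance dichotomy in continuous simulation optimization: A minimax lower bound perspective". arXiv:2604.13965.

Gray, R. M. (1988). *Probability, Random Processes, and Ergodic Properties*. Springer.

Jiao, J., Y. Han, and T. Weissman (2018). "Minimax estimation of the $L_1$ distance". In: *IEEE Transactions on Information Theory* 64.10, pp. 6672–6706.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). "On estimation of the $L_r$ norm of a regression function". In: *Probability Theory and Related Fields* 113, pp. 221–253.

Li, X. (2026). "Low-degree polynomial approximation of the cross-polytope". arXiv:2609.17614.

Loginov, T., D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, and A. Gasnikov (2026). "Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions". arXiv:2610.05517.

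Martinoli, M. (2025). *Nonparametric minimum-distance estimation of simulation models*. LEM Working Paper 2025/06.

McFadden, D. (1989). "A method of simulated moments for estimation of discrete response models without numerical integration". In: *Econometrica* 57.5, pp. 995–1026.

Müller, H.-G. (1985). "Kernel estimators of zeros and of location and size of extrema of regression functions". In: *Scandinavian Journal of Statistics* 12, pp. 221–232.

Newman, D. J. (1964). "Rational approximation to $|x|$". In: *Michigan Mathematical Journal* 11, pp. 11–14.

Pakes, A. and D. Pollard (1989). "Simulation and the asymptotics of optimization estimators". In: *Econometrica* 57.5, pp. 1027–1057.

Polyak, B. T. and A. B. Tsybakov (1990). "Optimal order of accuracy of search algorithms in stochastic optimization". In: *Problems of Information Transmission* 26.2, pp. 126–133.

Ryabko, D. and B. Ryabko (2010). "Nonparametric statistical inference for ergodic processes". In: *IEEE Transactions on Information Theory* 56.3, pp. 1430–1435.

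Seri, R., S. Centorrino, and M. Bernasconi (2019). "Nonparametric estimation and inference in economic and psychological experiments". arXiv:1904.11156.

Sherstov, A. A. (2013). "The intersection of two halfspaces has high threshold degree". In: *SIAM Journal on Computing* 42.6, pp. 2329–2374.
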